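# Error-correcting codes set the energy-constrained Heisenberg limits of finite-dimensional channel estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of one parameter from $n$ uses of a smooth family of finite-dimensional quantum channels, with mean input energy at most $E$ per use. Without this constraint, sequential and parallel strategies are known to have the same Fisher information at leading order.

We first impose the constraint at the parameter value where the Fisher information is evaluated. For arbitrary noise, we determine the coefficient of $n^2$ in the optimal Fisher information of both classes of strategies. The two coefficients are single-letter optimizations over error-correcting codes, and they can differ. If the Hamiltonian has extreme eigenvalues $0$ and $1$ and $0<E\le1$, their largest possible ratio is exactly $(1+\sqrt E)^2/(4E)$. Our sequential converse can improve on the chain-rule bound of Katariya and Wilde, and on later recursive bounds, by an unbounded factor.

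We then impose the constraint throughout a window of width $w_n$, where $n^{-1}\ll w_n\ll n^{-3/4}$. For $E>0$ and every family that admits Heisenberg scaling, we express the asymptotic minimax mean squared error through the ground-state energies of one-dimensional Schrödinger operators. In this second setting, parallel strategies are optimal.

## 1 Introduction

In quantum channel estimation, an experimenter calls a channel $\mathcal N^\theta$ a total of $n$ times in order to learn the real parameter $\theta$. A parallel strategy prepares all inputs in advance. A sequential strategy may process each output before preparing the next input. The quantum Cramér–Rao bound limits the precision of either kind through the symmetric logarithmic derivative (SLD) Fisher information $I_F$ of the final state $\omega^\theta$. Growth of this quantity as $n^2$ is called Heisenberg scaling.

Katariya and Wilde [1] proved a chain rule for the root SLD Fisher information. It implies that every sequential strategy obeys
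$$I_F(\theta;\{\omega^\theta\}_\theta)\le n^2\,I_F(\theta;\{\mathcal N^\theta\}_\theta),\tag{1.1}$$
a bound found earlier in [2] under a stronger smoothness assumption. Two directions left open in [1, Section 8] concern this bound. One is to develop the theory under a constraint $\operatorname{Tr}[H\rho]\le E$ on the channel input. The other is to decide whether sequential strategies can beat parallel ones when Heisenberg scaling is attainable.

Without an energy constraint, the second question is settled. Zhou and Jiang [3] showed that Heisenberg scaling is attainable exactly when the generator $G$ of the family lies outside its Kraus span $\mathsf S$, both defined in Section 3. They also found the parallel coefficient of $n^2$. Kurdziałek, Górecki, Albarelli and Demkowicz-Dobrzański [4] proved by a recursion that the sequential coefficient is the same.

With an energy constraint, one can keep expectation values in that recursion in place of operator norms. Wan and Lasenby [5] work this way in continuous time, and their bounds are applied to bosonic sensing in [6]. For channels this gives
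$$\limsup_{n\to\infty}\frac{I_F}{n^2}\le 4\max_{\operatorname{Tr}[H\rho]\le E}\ \min_{S=S^\dagger\in\mathsf S}\operatorname{Tr}[\rho\,(G-S)^2],\tag{1.2}$$
the strongest general bound known to us. A different model, which also charges for control operations, is studied in [7].

Here we replace (1.1) and (1.2) by the exact coefficient. We find that the equivalence of sequential and parallel strategies can fail when the energy is constrained at the working point. A sequential strategy can keep its memory in a cheap code state while the signal accumulates in the amplitude of an expensive one. In the noiseless case this resembles the repeated small rotations of interaction-free measurement [8].

The main work is the converse. We condition an arbitrary protocol on a measurement of its environment. We then show that the state and its derivative violate the Knill–Laflamme conditions by only a bounded total amount over all $n$ rounds. The potential function in this argument is borrowed from the purification theorem of Maassen and Kümmerer [9]. Our achievability arguments adapt the codes of [3, 10].

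For a single run of a protocol, Fisher information does not determine the attainable error. For unitary families, the minimax error exceeds the Cramér–Rao value by a factor $\pi^2$ [11, 12]. Variational problems for wave functions are known to govern parallel unitary estimation at fixed mean energy [13], [14, Section 4.6]. We obtain the corresponding formula for arbitrary noise, an arbitrary input Hamiltonian, and sequential strategies. The tool is a de Finetti-type statement for sequential protocols.

Section 2 lists the results, and Sections 3 and 4 fix the notation and the setting. Section 5 treats the Fisher information, and Section 6 the minimax error. Section 7 contains examples. Two technical lemmas and one longer proof are in the appendices.

## 2 Summary of results

Throughout, the channels are finite dimensional and have twice continuously differentiable Kraus operators. The Hamiltonian $H$ has extreme eigenvalues $0$ and $1$.

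1. In Sections 5.1 and 5.2, we constrain the energy at the working point and determine the sequential and parallel coefficients $c_{\rm seq}(E)$ and $c_{\rm par}(E)$ of $n^2$ (Theorems 4 and 6).

2. In Section 5.3, we show for $0<E\le1$ that $c_{\rm seq}(E)\le\frac{(1+\sqrt E)^2}{4E}c_{\rm par}(E)$, with equality for a qutrit family. The coefficients agree whenever $H\in\mathsf S$ (Theorem 7).

3. In Section 6.1, we constrain the energy on a shrinking window much wider than $1/n$. The Fisher information of a sequential protocol, averaged smoothly over that window, then obeys the parallel limit (Corollary 9).

4. In Section 6.2, we assume $G\notin\mathsf S$ and $E>0$, and prove a lower bound on the minimax error over any window much wider than $1/n$. Parallel protocols attain it when the width is $o(n^{-3/4})$ (Theorem 10).

5. In Section 7, we give a dephased qubit for which (1.1) and (1.2) yield the coefficient $4$, while the true value is $16E(1-E)$ for $E\le1/2$.

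## 3 Quantum information preliminaries

Let $\mathcal N^\theta_{A\to B}$ have finitely many Kraus operators $K_x^\theta$, $x\in\mathcal X$, twice continuously differentiable on an open interval containing the working point $\theta=0$. Omitting the superscript means evaluation at $0$, and a dot denotes the derivative there. The *generator* and the *Kraus span* are
$$G:=i\sum_xK_x^\dagger\dot K_x=G^\dagger,\qquad \mathsf S:=\operatorname{span}_{\mathbb C}\{K_x^\dagger K_{x'}\}_{x,x'}.$$
We write $V^\theta:=\sum_xK^\theta_x\otimes|x\rangle$ for the Stinespring isometry.

We may assume that the operators $M_x:=K_x^\dagger K_x$ span $\mathsf S$. To arrange this, take an informationally complete measurement $\{|u_y\rangle\langle u_y|\}_y$ on the environment and use the Kraus operators $\langle u_y|V^\theta$. This changes none of $\mathcal N^\theta$, $G$ and $\mathsf S$. For a state $\sigma$ on $A$, put
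$$v(\sigma):=\operatorname{Tr}[G\sigma],\qquad\tau(\sigma):=(\operatorname{Tr}[M_x\sigma])_{x\in\mathcal X}.$$
Two inputs have the same $\tau$ exactly when they leave the environment in the same state at $\theta=0$.

The SLD Fisher information is $I_F=\operatorname{Tr}[L^2\omega^\theta]=\operatorname{Tr}[L\,\partial_\theta\omega^\theta]$, where $L$ is Hermitian and $2\partial_\theta\omega^\theta=L\omega^\theta+\omega^\theta L$. It obeys data processing and the direct-sum property [1]. We need one form of the purification bound of [15].

**Lemma 1.** *Let $\omega^\theta=\sum_r|\psi_r^\theta\rangle\langle\psi_r^\theta|$ with differentiable vectors $\psi_r^\theta$. For all real numbers $h_r$,*
$$I_F(\theta;\{\omega^\theta\}_\theta)\le4\sum_r\|\partial_\theta\psi_r^\theta+ih_r\psi_r^\theta\|^2 .$$

**Proof.** Put $d_r=\partial_\theta\psi_r^\theta+ih_r\psi_r^\theta$. Then $I_F=2\operatorname{Re}\sum_r\langle L\psi_r^\theta|d_r\rangle$ and $\sum_r\|L\psi_r^\theta\|^2=I_F$. Apply the Cauchy–Schwarz inequality. ∎

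A *code* is an orthonormal pair $(\psi,\phi)$ on $RA$, where $R$ is a reference system, that satisfies the Knill–Laflamme conditions
$$\langle\psi|S|\phi\rangle=0,\qquad\langle\psi|S|\psi\rangle=\langle\phi|S|\phi\rangle\qquad\text{for all }S\in\mathsf S .$$
Any two vectors on $RA$ are supported on a subspace of $R$ of dimension at most $2\dim A$. Optimizations over codes therefore run over compact sets. The next lemma is the basis of error-corrected metrology [3, 10].

**Lemma 2.** *Let $C$ be an isometry from a qubit onto the span of a code. There is a channel $\mathcal R$ such that $\mathcal L^\theta:=\mathcal R\circ\mathcal N^\theta(C\,\cdot\,C^\dagger)$ satisfies $\mathcal L^0=\operatorname{id}$ and $\dot{\mathcal L}=-i[C^\dagger GC,\,\cdot\,]$.*

**Proof.** By [16], there is a channel $\mathcal R$ with Kraus operators $R_j$ such that every $R_jK_xC$ is a multiple of the identity. Hence $\dot{\mathcal L}(\rho)=D\rho+\rho D^\dagger$, where
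$$D=\sum_{j,x}(R_jK_xC)^\dagger R_j\dot K_xC=-iC^\dagger GC.\qquad∎$$

Finally, let $b$ be a nonnegative, nondecreasing, upper semicontinuous real function on $[0,1]$. Its least concave majorant $c$ has the two standard descriptions
$$c(E)=\max\{qb(E_0)+(1-q)b(E_1):\ q,E_0,E_1\in[0,1],\ qE_0+(1-q)E_1=E\},\tag{3.1}$$
$$c(E)=\inf\{\mu+\lambda E:\ \mu,\lambda\ge0,\ b(E')\le\mu+\lambda E'\text{ for all }E'\in[0,1]\}.\tag{3.2}$$

## 4 Setting of energy-constrained channel estimation

As in [1], a sequential protocol consists of an initial state on $R_1A_1$ and $\theta$-independent channels $R_kB_k\to R_{k+1}A_{k+1}$ placed between the $n$ calls. The memories $R_k$ have arbitrary finite dimension. A parallel protocol applies $(\mathcal N^\theta)^{\otimes n}$ to a state on $RA_1\cdots A_n$, and is a special case.

Purifying a protocol preserves the reduced input states $\rho^\theta_{A_k}$ and can only help the estimator. We thus assume a pure initial state $\psi_\emptyset$ and interleaved isometries $U_k$, with $U_n=I$. For a record $r\in\mathcal X^k$, define
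$$\psi^\theta_{rx}:=U_{k+1}K^\theta_x\psi_r^\theta.$$
The state after $k$ rounds is $\sum_{|r|=k}|\psi_r^\theta\rangle\langle\psi_r^\theta|$. For $k=n$ we call it $\omega^\theta$.

Let $H$ be a Hamiltonian on $A$, shifted and scaled to have smallest eigenvalue $0$ and largest eigenvalue $1$. The mean input energy of a protocol is
$$\bar E(\theta):=\frac1n\sum_{k=1}^n\operatorname{Tr}[H\rho^\theta_{A_k}].$$
For parallel protocols it does not depend on $\theta$. For sequential protocols it can, and so we distinguish two problems.

**Constraint at the working point.** Let $F_n^{\rm seq}(E)$ and $F_n^{\rm par}(E)$ be the suprema of $I_F(0;\{\omega^\theta\}_\theta)$ over the protocols of each class with $\bar E(0)\le E$. This is the natural problem when an $n$-round protocol is repeated many times, because the relevant parameter values then shrink to a point while $n$ stays fixed.

**Constraint on a window.** Let $\mathrm{MSE}_n^{\rm seq}(E,w)$ and $\mathrm{MSE}_n^{\rm par}(E,w)$ be the infima of
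$$\sup_{|\theta|\le w}\mathbb E_\theta[(\hat\theta-\theta)^2]$$
over all final measurements and all protocols of each class with $\bar E(\theta)\le E$ for every $|\theta|\le w$. The protocol is run once, and the estimator may be biased.

In either class, one may choose a protocol at random and keep its label. This averages the energy, the Fisher information and the mean squared error.

## 5 Limits on the energy-constrained Fisher information

### 5.1 Sequential strategies

Define
$$b_{\rm seq}(E):=\max\{4|\langle\phi|G|\psi\rangle|^2:\ (\psi,\phi)\text{ is a code},\ \langle\psi|H|\psi\rangle\le E\},$$
and let $c_{\rm seq}$ be its least concave majorant. Only $\psi$ is charged for its energy. The feasible set is nonempty, since a ground state of $H$ tensored with two orthogonal reference states is a code. By compactness, $b_{\rm seq}$ is upper semicontinuous.

Tracing $R$ out of $|0\rangle\psi+|1\rangle\phi$ shows that $\sqrt{b_{\rm seq}(E)}$ is the value of a semi-definite program. One maximizes $2\operatorname{Re}\operatorname{Tr}[GX]$ subject to
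$$\begin{bmatrix}\rho&X\\X^\dagger&\sigma\end{bmatrix}\ge0,\quad\operatorname{Tr}\rho=1,\quad\operatorname{Tr}[H\rho]\le E,\quad\operatorname{Tr}[M_xX]=\operatorname{Tr}[M_x(\rho-\sigma)]=0\ \ \forall x.$$

For the converse, we need to measure how far two arbitrary vectors are from spanning a code. On positive semi-definite $2\times2$ matrices, put
$$\Phi(\Gamma):=\operatorname{Tr}[\Gamma^2]/\operatorname{Tr}\Gamma,\qquad\Phi(0):=0.$$
Then $0\le\Phi(\Gamma)\le\operatorname{Tr}\Gamma$. With $\hat\Gamma:=\Gamma/\operatorname{Tr}\Gamma$, the gradient of $\Phi$ is $2\hat\Gamma-\operatorname{Tr}[\hat\Gamma^2]I$. Hence $\Phi$ is $2$-Lipschitz in trace norm.

Let $\Gamma=\Gamma(\psi,\phi)$ be the Gram matrix of two vectors, and let $\Gamma_x:=\Gamma(K_x\psi,K_x\phi)$. Since $\sum_x\Gamma_x=\Gamma$,
$$\Delta(\psi,\phi):=\sum_x\Phi(\Gamma_x)-\Phi(\Gamma)=\sum_{x:\,\Gamma_x\ne0}\operatorname{Tr}[\Gamma_x]\,\|\hat\Gamma_x-\hat\Gamma\|_2^2\ \ge0.\tag{5.1}$$
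We write $\langle G\rangle_\psi:=\langle\psi|G|\psi\rangle/\|\psi\|^2$, and set it to zero if $\psi=0$.

**Lemma 3.** *Suppose that $\mu,\lambda\ge0$ and $b_{\rm seq}(E')\le\mu+\lambda E'$ for all $E'$. Put $Q:=\mu I+\lambda H$. For every $\varepsilon>0$ there is $C_\varepsilon<\infty$ such that, for every $R$ and all vectors $\psi,\phi$ on $RA$,*
$$2|\langle\phi|(G-\langle G\rangle_\psi)|\psi\rangle|\le\|\phi\|\sqrt{\langle\psi|Q|\psi\rangle}+\varepsilon(\|\psi\|^2+\|\phi\|^2)+C_\varepsilon\Delta(\psi,\phi).$$

**Proof.** Every term is continuous and homogeneous of degree two in $(\psi,\phi)$. We may therefore work on the compact sphere $\|\psi\|^2+\|\phi\|^2=1$, with $\dim R=2\dim A$. Let $D$ be the left side minus the first term on the right.

We claim that $D\le0$ wherever $\Delta=0$. If $\psi$ and $\phi$ are linearly dependent, the left side vanishes. Otherwise, (5.1) shows that every $\Gamma_x$ is a multiple of $\Gamma$. Every $M_x$ then compresses to a scalar on the span of $\psi$ and $\phi$, so the Gram–Schmidt basis $(\hat\psi,\hat\phi)$ is a code. The vector $(G-\langle G\rangle_\psi)\psi$ is orthogonal to $\psi$. The left side is therefore at most
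$$2\|\phi\|\|\psi\|\,|\langle\hat\phi|G|\hat\psi\rangle|\le\|\phi\|\|\psi\|\sqrt{\mu+\lambda\langle\hat\psi|H|\hat\psi\rangle},$$
which proves the claim.

It follows that $\Delta$ is bounded away from zero on the compact set $\{D\ge\varepsilon\}$. Since $D$ is bounded, a large enough $C_\varepsilon$ works. ∎

**Theorem 4.** *For every $E\in[0,1]$,*
$$\lim_{n\to\infty}F^{\rm seq}_n(E)/n^2=c_{\rm seq}(E).$$

**Proof.** *Achievability.* Take a code $(\psi,\phi)$ and put $C=|\psi\rangle\langle0|+|\phi\rangle\langle1|$. Apply the channel $\mathcal L^\theta$ of Lemma 2 to $|0\rangle$ a total of $n$ times. At $\theta=0$ every call receives $\psi$, so $\bar E(0)=\langle\psi|H|\psi\rangle$. The final state is $|0\rangle\langle0|$, with derivative $-in[C^\dagger GC,|0\rangle\langle0|]$. Its Fisher information is $4n^2|\langle\phi|G|\psi\rangle|^2$. Mixing two such protocols and using (3.1) gives $F_n^{\rm seq}(E)\ge n^2c_{\rm seq}(E)$ for every $n$.

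For the converse, fix a protocol with $\bar E(0)\le E$. The implied constants below depend only on the channel family.

*Step 1: a choice of phases that depends on the record.* Set $\phi_\emptyset:=0$ and, for $|r|=k$,
$$\phi_{rx}:=U_{k+1}(K_x\phi_r+\eta_{rx}),\qquad\eta_{rx}:=\frac1n\big(\dot K_x+i\langle G\rangle_{\psi_r}K_x\big)\psi_r .$$
By induction, $n\phi_r=\dot\psi_r+ih_r\psi_r$ with $h_r$ real. Put $z_k:=\sum_{|r|=k}\|\phi_r\|^2$. Lemma 1 gives $I_F\le4n^2z_n$.

Let $\Lambda:=\|\dot V\|+\|G\|$. For each $k$,
$$\sum_{|r|=k}\sum_x\|\eta_{rx}\|^2\le\Lambda^2/n^2 .\tag{5.2}$$
Thus $\sqrt{z_{k+1}}\le\sqrt{z_k}+\Lambda/n$, and so $z_k\le\Lambda^2$ for all $k\le n$. Expanding the square and using $\sum_xK_x^\dagger\dot K_x=-iG$ gives
$$z_{k+1}\le z_k+\frac2n\sum_{|r|=k}|\langle\phi_r|(G-\langle G\rangle_{\psi_r})|\psi_r\rangle|+\frac{\Lambda^2}{n^2}.\tag{5.3}$$

*Step 2: the total violation of the code conditions is bounded.* Put
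$$\Phi_k:=\sum_{|r|=k}\Phi(\Gamma(\psi_r,\phi_r)),\qquad\Delta_k:=\sum_{|r|=k}\Delta(\psi_r,\phi_r).$$
Isometries preserve Gram matrices. Hence $\Gamma(\psi_{rx},\phi_{rx})$ differs from $\Gamma(K_x\psi_r,K_x\phi_r)$ in trace norm by at most
$$\|\eta_{rx}\|\big(2\|K_x\psi_r\|+2\|K_x\phi_r\|+\|\eta_{rx}\|\big).$$
By (5.2) and Cauchy–Schwarz, these differences sum over $r$ and $x$ to $O(1/n)$. The Lipschitz property of $\Phi$ gives $\Phi_{k+1}\ge\Phi_k+\Delta_k-O(1/n)$. Since $0\le\Phi_k\le1+\Lambda^2$, summing over $k$ yields
$$\sum_{k=0}^{n-1}\Delta_k=O(1).\tag{5.4}$$

*Step 3: summation.* Take $\mu,\lambda,\varepsilon$ as in Lemma 3, and put $Q_k:=\operatorname{Tr}[Q\rho_{A_{k+1}}]$. Insert the lemma into (5.3) and apply Cauchy–Schwarz to the sum over $r$. This gives
$$z_{k+1}\le\Big(\sqrt{z_k}+\frac{\sqrt{Q_k}}{2n}\Big)^2+\delta_k,\qquad\delta_k:=\frac{\varepsilon(1+\Lambda^2)+C_\varepsilon\Delta_k}{n}+\frac{\Lambda^2}{n^2}.$$
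By induction,
$$\sqrt{z_k}\le\frac1{2n}\sum_{j<k}\sqrt{Q_j}+\Big(\sum_{j<k}\delta_j\Big)^{1/2}.$$
The energy constraint gives $\frac1n\sum_{j<n}Q_j\le\mu+\lambda E$. Together with (5.4), this shows
$$\frac{\sqrt{I_F}}n\le\sqrt{\mu+\lambda E}+2\Big(\varepsilon(1+\Lambda^2)+O\Big(\frac{1+C_\varepsilon}n\Big)\Big)^{1/2}.$$
The bound is uniform over protocols. Let $n\to\infty$, then $\varepsilon\to0$, and apply (3.2). ∎

**Conclusion 5.** *By the quantum Cramér–Rao bound, every unbiased estimator obtained from a sequential protocol with $\bar E(0)\le E$ satisfies, at $\theta=0$,*
$$\operatorname{Var}(\hat\theta)\ge\frac1{n^2\,(c_{\rm seq}(E)+o(1))}.$$
*No upper bound on the Fisher information of these protocols can have a smaller coefficient of $n^2$.*

### 5.2 Parallel strategies

Define
$$b_{\rm par}(E):=\max\ 4q(1-q)\big(v(\sigma_0)-v(\sigma_1)\big)^2,$$
where the maximum is over $q\in[0,1]$ and states $\sigma_0,\sigma_1$ with
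$$\tau(\sigma_0)=\tau(\sigma_1),\qquad\operatorname{Tr}[H(q\sigma_0+(1-q)\sigma_1)]\le E.$$
This function is again upper semicontinuous. Let $c_{\rm par}$ be its least concave majorant.

**Theorem 6.** *For every $E\in[0,1]$,*
$$\lim_{n\to\infty}F_n^{\rm par}(E)/n^2=c_{\rm par}(E).$$

**Proof.** *Achievability.* Purify $\sigma_0$ and $\sigma_1$ to vectors $\chi_0$ and $\chi_1$ with orthogonal supports on $R$. They form a code, on which $G$ compresses to $\operatorname{diag}(v(\sigma_0),v(\sigma_1))$. Use the input
$$\sqrt q\,\chi_0^{\otimes n}+\sqrt{1-q}\,\chi_1^{\otimes n}.$$
Each input marginal is $q\sigma_0+(1-q)\sigma_1$. After the recovery of Lemma 2 on every output, the Fisher information is $4n^2q(1-q)(v(\sigma_0)-v(\sigma_1))^2$. Now apply (3.1).

*Converse.* Consider a sequence of admissible inputs, and pass to a subsequence on which $I_F/n^2$ tends to its upper limit. Let $\rho_{n,j}$ be the input marginal on $j$ distinct sites, averaged over all ordered choices of those sites. On a further subsequence, $\rho_{n,j}$ converges for every $j$.

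The limits are permutation invariant and consistent under partial trace. The quantum de Finetti theorem [17] states that such a family has the form $\mathbb E[\sigma^{\otimes j}]$ for a random state $\sigma$. Here $\mathbb E\operatorname{Tr}[H\sigma]\le E$.

Let $t_r$ be the empirical distribution of a record $r\in\mathcal X^n$, and let $h$ be a real polynomial. Lemma 1 with $h_r=nh(t_r)$ gives
$$\frac{I_F}{4n^2}\le\sum_r\Big\|\frac in\dot\psi_r-h(t_r)\psi_r\Big\|^2 .$$
Both $\dot\psi_r/n$ and the components of $t_r$ are averages over sites. The right side therefore expands into averages of uniformly bounded terms, indexed by tuples of sites of bounded length. Tuples with a repeated site contribute $O(1/n)$.

For the other tuples, the sum over $r$ places $G$ on each differentiated site, $M_x$ on each site that carries the indicator of the letter $x$, and the identity elsewhere. The right side thus converges to $\mathbb E[(v(\sigma)-h(\tau(\sigma)))^2]$. By Lemma 11 in Appendix A, the infimum of this over $h$ is at most $c_{\rm par}(E)/4$. ∎

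### 5.3 The largest sequential advantage

**Theorem 7.** *For $0<E\le1$,*
$$c_{\rm par}(E)\le c_{\rm seq}(E)\le\frac{(1+\sqrt E)^2}{4E}\,c_{\rm par}(E).$$
*For each such $E$, there are a qutrit Hamiltonian and a unitary family with $c_{\rm seq}(E)=4$ for which the second inequality is an equality. If $H\in\mathsf S$, then $c_{\rm seq}=c_{\rm par}$.*

**Proof.** The first inequality holds because parallel protocols are sequential.

For the second, take a code attaining $b_{\rm seq}(E')$, with the phase of $\phi$ chosen so that $\langle\phi|G|\psi\rangle\ge0$. For $y\in[0,1]$, let $\sigma_\pm$ be the marginals on $A$ of $\sqrt{1-y}\,\psi\pm\sqrt y\,\phi$. The code conditions give $\tau(\sigma_+)=\tau(\sigma_-)$, and
$$\big(v(\sigma_+)-v(\sigma_-)\big)^2=4y(1-y)\,b_{\rm seq}(E').$$
The average energy of $\sigma_\pm$ is $(1-y)\langle\psi|H|\psi\rangle+y\langle\phi|H|\phi\rangle\le(1-y)E'+y$. Choosing $q=1/2$, we obtain
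$$4y(1-y)\,b_{\rm seq}(E')\le c_{\rm par}\big((1-y)E'+y\big).$$
The right side is concave in $E'$, so we may replace $b_{\rm seq}$ by $c_{\rm seq}$. Take $E'=E$ and $y=\sqrt E/(1+\sqrt E)$. Then
$$\frac{4\sqrt E}{(1+\sqrt E)^2}\,c_{\rm seq}(E)\le c_{\rm par}(\sqrt E)\le\frac{c_{\rm par}(E)}{\sqrt E},$$
where the last step uses concavity and $c_{\rm par}(0)\ge0$.

If $H\in\mathsf S$, the two code vectors have the same energy. Taking $y=1/2$ then gives $b_{\rm seq}\le b_{\rm par}$.

For sharpness, let
$$H=E|1\rangle\langle1|+|2\rangle\langle2|,\qquad G=|1\rangle\langle2|+|2\rangle\langle1|$$
on a qutrit, and let $\mathcal N^\theta$ be conjugation by $e^{-i\theta G}$. The code $(|1\rangle,|2\rangle)$ gives $c_{\rm seq}(E)=4$, the largest value allowed by $\|G\|=1$. Every state satisfies
$$(1+\sqrt E)^2\sigma_{11}\sigma_{22}\le(E\sigma_{11}+\sigma_{22})(\sigma_{11}+\sigma_{22})\le\operatorname{Tr}[H\sigma]$$
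and $v(\sigma)^2\le4\sigma_{11}\sigma_{22}$. A variance is at most a second moment, so $b_{\rm par}(E')\le16E'/(1+\sqrt E)^2$ for all $E'$. Hence $c_{\rm par}(E)\le16E/(1+\sqrt E)^2$, which forces equality. ∎

At $E=1$ the constraint is vacuous, and the theorem recovers the equality of coefficients proved in [4]. For every $0<E<1$, the factor exceeds one.

## 6 Limits on estimation over a window

### 6.1 A de Finetti statement for sequential protocols

Fix a real smooth function $a$ supported in $[-1,1]$ with $\int a^2=1$, and put $a_n(\theta):=w_n^{-1/2}a(\theta/w_n)$. We keep the parameter in superposition, with prior density $a_n^2$. After $k$ rounds, this gives the unit vector
$$\Psi_k(\theta):=a_n(\theta)\sum_{|r|=k}|r\rangle\otimes\psi_r^\theta$$
in a space of square-integrable functions of $\theta$.

Let $P:=i\partial_\theta$, and let $N_x$ count the occurrences of $x$ in the record. The observables $Y:=(P/n,(N_x/n)_x)$ commute. Let $\nu_k$ be their joint law in the state $\Psi_k$.

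**Proposition 8.** *Suppose that $w_n\to0$ and $nw_n\to\infty$. For infinitely many $n$, let a sequential protocol satisfy $\bar E(\theta)\le E$ for all $|\theta|\le w_n$. Then the final laws $\nu_n$ have uniformly bounded fourth moments. Along a subsequence, they converge weakly to the law of $(v(\sigma),\tau(\sigma))$, for a random state $\sigma$ with $\mathbb E\operatorname{Tr}[H\sigma]\le E$.*

**Proof.** See Appendix B. ∎

**Corollary 9.** *Under the assumptions of Proposition 8,*
$$\limsup_{n\to\infty}\frac1{n^2}\int a_n(\theta)^2\,I_F(\theta;\{\omega^\theta\}_\theta)\,d\theta\le c_{\rm par}(E).$$

**Proof.** Pass to a subsequence that attains the upper limit and on which $\nu_n$ converges as in Proposition 8. For a real polynomial $h$, apply Lemma 1 at each $\theta$ with $h_r=nh(t_r)$. The integral is then at most
$$4\big(\|(P-nh(N/n))\Psi_n\|+\|a_n'\|_2\big)^2.$$
Here $\|a_n'\|_2=O(1/w_n)=o(n)$. After division by $n^2$, weak convergence and the moment bound give the limit $4\mathbb E[(v(\sigma)-h(\tau(\sigma)))^2]$. Apply Lemma 11. ∎

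### 6.2 The minimax error

For each value $t$ of $\tau$, define a compact interval and a potential on it:
$$J_t:=\{v(\sigma):\tau(\sigma)=t\},\qquad W_t(y):=\min\{\operatorname{Tr}[H\sigma]:v(\sigma)=y,\ \tau(\sigma)=t\}.$$
The potential is convex and takes values in $[0,1]$.

A *trial pair* $(t,f)$ consists of such a value $t$ and a real smooth function $f$, compactly supported in the interior of $J_t$, with $\int f^2=1$. Put
$$\kappa(\lambda):=\inf_{(t,f)}\int\big(f'^2+\lambda W_tf^2\big),\qquad\gamma(E):=\sup_{\lambda\ge0}\,[\kappa(\lambda)-\lambda E].$$
Thus $\kappa(\lambda)$ is the infimum over $t$ of the Dirichlet ground-state energy of $-d^2/dy^2+\lambda W_t$ on $J_t$. By density, it is unchanged if $f$ ranges over normalized functions in the Sobolev space $H^1(\mathbb R)$ that vanish outside $J_t$.

**Theorem 10.** *Suppose that $G\notin\mathsf S$, $0<E\le1$ and $nw_n\to\infty$. Then*
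$$\liminf_{n\to\infty}n^2\,\mathrm{MSE}_n^{\rm seq}(E,w_n)\ge\gamma(E).$$
*If also $n^{3/4}w_n\to0$, then*
$$\lim_{n\to\infty}n^2\,\mathrm{MSE}_n^{\rm seq}(E,w_n)=\lim_{n\to\infty}n^2\,\mathrm{MSE}_n^{\rm par}(E,w_n)=\gamma(E)<\infty.$$

**Proof.** *Lower bound.* Shrinking the window cannot increase the minimax error, so we may assume $w_n\to0$. Suppose that along a subsequence there are admissible protocols whose worst-case errors, multiplied by $n^2$, tend to $\ell<\infty$. Apply Proposition 8 to them.

Clip each estimator to $[-w_n,w_n]$, and dilate the measurement to a projective one. Then $\hat\theta$ is a bounded self-adjoint operator that commutes with $\theta$ and with $Y$. The quantity $\|(\theta-\hat\theta)\Psi_n\|^2$ is the error averaged over the prior, so it is at most the worst-case error.

For a real, smooth, compactly supported function $g$,
$$[g(Y),\theta-\hat\theta]=\frac in(\partial_1g)(Y),$$
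where $\partial_1$ acts on the first coordinate. Take the expectation in $\Psi_n$, apply Cauchy–Schwarz, and pass to the limit. This gives
$$\big|\mathbb E\,\partial_1g(v(\sigma),\tau(\sigma))\big|^2\le4\ell\;\mathbb E\big[g(v(\sigma),\tau(\sigma))^2\big].$$

By Lemma 12 in Appendix A, the conditional law of $v(\sigma)$ given $\tau(\sigma)=t$ almost surely has a density $f_t^2$ with $f_t\in H^1(\mathbb R)$. Moreover, the average of $\int f_t'^2$ over $t$ is at most $\ell$. The function $f_t$ vanishes outside $J_t$, and $W_{\tau(\sigma)}(v(\sigma))\le\operatorname{Tr}[H\sigma]$. For every $\lambda\ge0$ we therefore have
$$\ell+\lambda E\ge\mathbb E_t\int\big(f_t'^2+\lambda W_tf_t^2\big)\ge\kappa(\lambda).$$
Hence $\ell\ge\gamma(E)$.

*A parallel protocol for each trial pair.* Assume $n^{3/4}w_n\to0$ and fix $(t,f)$. For integers $j$, let $\alpha_j$ be proportional to $f(j/n)$, with $\sum_j\alpha_j^2=1$. When $\alpha_j\ne0$, let $\chi_j$ purify a state that attains $W_t(j/n)$. Use the input
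$$\sum_j\alpha_j|j\rangle\otimes\chi_j^{\otimes n}.$$
Its mean energy is $\sum_j\alpha_j^2W_t(j/n)$. This tends to $\int W_tf^2$, because $W_t$ is continuous in the interior of $J_t$.

All the vectors $V\chi_j$ have the same marginal on the environment. There are thus unitaries $T_j$ on $RB$ and a fixed vector $\Omega$ with $T_jV\chi_j=\Omega$. Apply $T_j^{\otimes n}$ to the outputs, controlled on $j$. Uniformly in $j$,
$$\langle\Omega|T_jV^\theta|\chi_j\rangle=\langle\chi_j|V^\dagger V^\theta|\chi_j\rangle=e^{-i\theta j/n}\big(1+O(\theta^2)\big).$$
For $|\theta|\le w_n$, the joint state is therefore within norm distance $O(\sqrt n\,w_n)$ of the ideal state
$$\Big(\sum_j\alpha_je^{-ij\theta}|j\rangle\Big)\otimes\Omega^{\otimes n}.$$

Perform the canonical phase measurement on the first register. On the ideal state, its outcome $\vartheta\in(-\pi,\pi]$ has density $|\sum_j\alpha_je^{ij(\vartheta-\theta)}|^2/(2\pi)$. Parseval's identity gives
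$$\mathbb E\,|e^{i(\vartheta-\theta)}-1|^2=\sum_j(\alpha_{j+1}-\alpha_j)^2=\frac{1+o(1)}{n^2}\int f'^2 .$$
Let $\hat\theta$ be $\vartheta$ clipped to $[-w_n,w_n]$. For large $n$,
$$|\hat\theta-\theta|\le\min\{|\vartheta-\theta|,2w_n\}\le\frac{w_n}{\sin w_n}\,|e^{i(\vartheta-\theta)}-1|.$$
The root mean squared error is a seminorm of the state vector, bounded by $2w_n$ times its norm. Replacing the ideal state by the actual one changes it by $O(\sqrt n\,w_n^2)=o(1/n)$. The worst-case mean squared error is thus at most $(\int f'^2+o(1))/n^2$.

*Mixing trial pairs.* For $E'>0$, let $\tilde\gamma(E')$ be the infimum of the average of $\int f'^2$ over finite mixtures of trial pairs for which the average of $\int W_tf^2$ is strictly below $E'$. We have shown that $\limsup_nn^2\,\mathrm{MSE}_n^{\rm par}(E,w_n)\le\tilde\gamma(E)$.

The function $\tilde\gamma$ is convex and nonincreasing. It is also finite on $(0,\infty)$. Indeed, $G\notin\mathsf S$ provides a Hermitian $X$ orthogonal to $\mathsf S$ with $\operatorname{Tr}[GX]\ne0$. Perturbing a full-rank state of energy below $E'$ in the direction $X$ gives an interval on which $W_t<E'$.

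So $\tilde\gamma$ has a subgradient $-\lambda\le0$ at $E$. For every trial pair and every $E'>\int W_tf^2$,
$$\int f'^2\ge\tilde\gamma(E')\ge\tilde\gamma(E)-\lambda(E'-E).$$
Letting $E'$ decrease to $\int W_tf^2$ shows that $\tilde\gamma(E)\le\kappa(\lambda)-\lambda E\le\gamma(E)$. Together with the lower bound, this proves both limits and $\gamma(E)=\tilde\gamma(E)<\infty$. ∎

At $E=1$, the supremum defining $\gamma$ is attained at $\lambda=0$. Hence $\gamma(1)=\pi^2/\max_t|J_t|^2=\pi^2/c_{\rm par}(1)$, in agreement with the unitary results of [11, 12].

## 7 Examples: estimating a rotation at low energy

In the first two examples, $A$ is a qubit, $H=|1\rangle\langle1|$, and $0<E\le1/2$.

### 7.1 A noiseless rotation

Let $\mathcal N^\theta$ be conjugation by $e^{-i\theta\sigma_X}$. The code $(|0\rangle,|1\rangle)$ gives $c_{\rm seq}(E)=4$. A state of energy $E'$ has $v^2\le4E'(1-E')$, with equality for $\sqrt{1-E'}|0\rangle\pm\sqrt{E'}|1\rangle$. Hence
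$$c_{\rm seq}(E)=4,\qquad c_{\rm par}(E)=16E(1-E).$$

The potential is $W(y)=(1-\sqrt{1-y^2})/2\ge y^2/4$. Comparison with the harmonic oscillator gives $\kappa(\lambda)\ge\sqrt\lambda/2$, and so $\gamma(E)\ge1/(16E)$. The minimax error thus exceeds the bound of Conclusion 5 by a factor of at least $1/(4E)$.

### 7.2 A rotation followed by dephasing

Now follow the rotation by $\sigma_Z$ with a fixed probability strictly between $0$ and $1$. Then $G=\sigma_X$, and $\mathsf S=\operatorname{span}\{I,\sigma_Z\}$ contains $H$. The two states used above still have the same $\tau$, so Theorem 7 gives
$$c_{\rm seq}(E)=c_{\rm par}(E)=16E(1-E).$$

The coefficient in (1.1) is $4$. So is the coefficient in (1.2), because $\langle0|(\sigma_X-S)^2|0\rangle\ge1$ for every Hermitian $S\in\mathsf S$. Both bounds are therefore loose by a factor that diverges as $E\to0$.

Here fixing $\tau$ fixes the energy $E'$. The potential is then constant on an interval of length $4\sqrt{E'(1-E')}$. The function $\pi^2/(16E'(1-E'))$ is convex, and decreasing for $E'\le1/2$. It follows that
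$$\gamma(E)=\frac{\pi^2}{16E(1-E)}.$$

### 7.3 A separation in the presence of noise

On three qubits, let $H$ be the fraction of qubits in the state $|1\rangle$. Apply $e^{-i\theta\sigma_X^{\otimes3}}$, followed by noise that flips at most one qubit at random. The pair $(|000\rangle,|111\rangle)$ is a code, so $c_{\rm seq}(E)=4$ for all $E$.

The generator exchanges the strings of weight at most one with those of weight at least two. Hence $v(\sigma)^2$ is at most four times the probability of weight at least two, which gives $v(\sigma)^2\le6\operatorname{Tr}[H\sigma]$. It follows that $c_{\rm par}(E)\le24E$.

## 8 Conclusion

We have determined how far the Heisenberg bound of [1] can be improved for smooth finite-dimensional families under an input energy constraint. With the constraint at the working point, the optimal coefficient is $c_{\rm seq}(E)$. It can exceed the parallel coefficient by the factor in Theorem 7 and by no more. With the constraint on a window, the minimax coefficient is $\gamma(E)$ for both classes of strategies, under the assumptions of Theorem 10.

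Several questions remain. We have not determined the largest Fisher information at a single point when the energy is constrained throughout a window, since Corollary 9 bounds only an average. Lemma 3 rests on compactness, so Theorem 4 comes without a rate of convergence. When $G\in\mathsf S$, both coefficients vanish, and we have not studied the term linear in $n$. Finally, an extension to unbounded Hamiltonians would be needed to cover the bosonic models of [6].

## Appendix A: Technical lemmas

**Lemma 11.** *If $\sigma$ is a random state with $\mathbb E\operatorname{Tr}[H\sigma]\le E$, then*
$$4\inf_h\mathbb E\big[(v(\sigma)-h(\tau(\sigma)))^2\big]\le c_{\rm par}(E),$$
*where $h$ ranges over real polynomials.*

**Proof.** Polynomials are dense in $L^2$ of a compactly supported measure. The infimum is therefore $\mathbb E[\operatorname{Var}(v(\sigma)\mid\tau(\sigma))]$.

Let $\mu+\lambda E'$ majorize $b_{\rm par}$, with $\mu,\lambda\ge0$. By (3.2), it suffices to prove
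$$4\operatorname{Var}(v(\sigma))-\lambda\,\mathbb E\operatorname{Tr}[H\sigma]\le\mu\tag{A.1}$$
for every random state for which $\tau(\sigma)$ is a constant $t$.

Put $\bar v:=\mathbb Ev(\sigma)$, and consider the compact planar set
$$Z:=\big\{\big(v(\rho),\ 4(v(\rho)-\bar v)^2-\lambda\operatorname{Tr}[H\rho]\big):\ \rho\text{ a state},\ \tau(\rho)=t\big\}.$$
The left side of (A.1) is the height of a point of $\operatorname{conv}Z$ with first coordinate $\bar v$. The highest such point lies on a supporting line of $\operatorname{conv}Z$, so it is a convex combination of two points of $Z$. Its height thus has the form
$$4q(1-q)(v(\sigma_0)-v(\sigma_1))^2-\lambda\operatorname{Tr}[H(q\sigma_0+(1-q)\sigma_1)]$$
with $\tau(\sigma_0)=\tau(\sigma_1)$. This is at most $\mu$ by the definition of $b_{\rm par}$. ∎

The next lemma is a conditional form of the classical characterization of finite Fisher information for a location parameter.

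**Lemma 12.** *Let $(X,T)$ be a bounded random vector with $X$ real. Suppose that*
$$|\mathbb E\,\partial_1g(X,T)|^2\le4\ell\,\mathbb E[g(X,T)^2]$$
*for all real $g\in C_c^\infty$. Then, for almost every $t$, the conditional law of $X$ given $T=t$ has a density $f_t^2$ with $f_t\in H^1(\mathbb R)$. Moreover, $\mathbb E\int f_T'^2\le\ell$.*

**Proof.** The Riesz representation theorem gives a function $\zeta(X,T)$ with $\mathbb E\zeta^2\le\ell$ and $\mathbb E\,\partial_1g=-2\mathbb E[\zeta g]$ for all $g$.

Apply this to products $g_1(X)g_2(T)$, with $g_1$ in a countable set that is $C^1$-dense on an interval containing the range of $X$. For almost every $t$, the conditional law $\pi_t$ then satisfies $\pi_t'=2\zeta(\cdot,t)\pi_t$ as a distribution.

The right side is a finite measure, so $\pi_t$ has a density $p$ of bounded variation. Then $p'=2\zeta p$ is integrable, so $p$ is absolutely continuous. As $\varepsilon\downarrow0$, the derivative $\zeta p/\sqrt{p+\varepsilon}$ of $\sqrt{p+\varepsilon}$ converges in $L^2$ to $\zeta\sqrt p$. Thus $f_t:=\sqrt p$ lies in $H^1(\mathbb R)$, and $\int f_t'^2=\mathbb E[\zeta^2\mid T=t]$. ∎

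## Appendix B: Proof of Proposition 8

We use the superposition principle [18, Theorem 8.2.1] in the following form. Let $(\nu^s)_{s\in[0,1]}$ be a weakly continuous family of probability measures on $\mathbb R^m$. Suppose that $\partial_s\nu^s+\nabla\cdot(u\,\nu^s)=0$ in the sense of distributions, for a bounded Borel vector field $u$. Then there is a random absolutely continuous curve $\mathbf y(s)$ that has law $\nu^s$ at every time $s$ and satisfies $\mathbf y'(s)=u(s,\mathbf y(s))$ for almost every $s$.

Here $m=1+|\mathcal X|$. We write $\mathbf O:=(G,(M_x)_x)$.

*Moments.* The vector $\sum_{|r|=k}|r\rangle\otimes\psi_r^\theta$ is produced by a product of isometries, at most $n$ of which depend on $\theta$. Its first two derivatives have norms $O(n)$ and $O(n^2)$. Since $1/w_n=o(n)$, we get $\|P^2\Psi_k\|=O(n^2)$.

The laws $\nu_k$ therefore have fourth moments bounded uniformly in $k$ and $n$, and so they are tight. Also $\|P\Psi_0\|=O(1/w_n)=o(n)$, so $\nu_0$ converges to the point mass at the origin.

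*One round.* For $k<n$ and a Borel set $Z\subseteq\mathbb R^m$, let $\varrho_k(Z)$ be the marginal on $A_{k+1}$ of the unnormalized vector $1_Z(Y)\Psi_k$. The observables $Y$ do not act on $A_{k+1}$. Hence $\varrho_k$ is a positive matrix-valued measure with trace $\nu_k$. The energy constraint gives
$$\frac1n\sum_{k<n}\operatorname{Tr}[H\varrho_k(\mathbb R^m)]=\int a_n(\theta)^2\,\bar E(\theta)\,d\theta\le E.\tag{B.1}$$

Fix $\xi=(\xi_0,(\xi_x)_x)\in\mathbb R^m$. The operator $e^{i\xi_0P/n}$ replaces the argument $\theta$ by $\theta'=\theta-\xi_0/n$. Consequently, the characteristic function $\hat\nu_{k+1}(\xi)$ is obtained from $\hat\nu_k(\xi)=\langle\Psi_k|e^{i\xi\cdot Y}\Psi_k\rangle$ by inserting into the inner product, at each $\theta$, the operator
$$\sum_xe^{i\xi_x/n}(K_x^\theta)^\dagger K_x^{\theta'}=I+\frac in\,\xi\cdot\mathbf O+O\Big(\frac{w_n}n+\frac1{n^2}\Big).$$
Only $\theta,\theta'\in[-w_n,w_n]$ contribute, and the error term is uniform there. Thus, uniformly in $k$,
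$$\hat\nu_{k+1}(\xi)-\hat\nu_k(\xi)=\frac in\int e^{i\xi\cdot\mathbf y}\,\xi\cdot\operatorname{Tr}[\mathbf O\,\varrho_k(d\mathbf y)]+o(1/n).\tag{B.2}$$

*The limit.* By tightness, along a subsequence the measures $\varrho_{\lfloor ns\rfloor}(d\mathbf y)\,ds$ converge weakly on $[0,1]\times\mathbb R^m$. Write the limit as $\sigma(s,\mathbf y)\,\pi(ds,d\mathbf y)$, where $\pi$ is its trace and $\sigma(s,\mathbf y)$ is a Borel family of states. Put
$$u(s,\mathbf y):=\operatorname{Tr}[\mathbf O\,\sigma(s,\mathbf y)],$$
which is bounded.

The time marginal of $\pi$ is Lebesgue measure, so $\pi$ gives no mass to any fixed time. Summing (B.2) then shows, for every $s\in[0,1]$, that
$$\hat\nu_{\lfloor ns\rfloor}(\xi)\longrightarrow1+i\int_{[0,s]\times\mathbb R^m}e^{i\xi\cdot\mathbf y}\,\xi\cdot u\;d\pi.\tag{B.3}$$
By tightness, $\nu_{\lfloor ns\rfloor}$ converges weakly to a probability measure $\nu^s$ with this characteristic function. The right side of (B.3) is continuous in $s$, so $\nu^s$ is weakly continuous. Dominated convergence gives $\pi=\nu^s(d\mathbf y)\,ds$. Equation (B.3) is therefore the Fourier transform of the continuity equation with velocity $u$, started from the point mass at the origin.

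*The random state.* Take the random curve supplied by the superposition principle, and define
$$\sigma:=\int_0^1\sigma(s,\mathbf y(s))\,ds.$$
Then
$$(v(\sigma),\tau(\sigma))=\int_0^1u(s,\mathbf y(s))\,ds=\mathbf y(1),$$
which has law $\nu^1=\lim\nu_n$. Finally, (B.1) and weak convergence give
$$\mathbb E\operatorname{Tr}[H\sigma]=\int\operatorname{Tr}[H\sigma(s,\mathbf y)]\,d\pi\le E.\qquad∎$$
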